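# PER-PROCESSOR COMMUNICATION BOUNDS FOR THE (H-)TUCKER DECOMPOSITION ON ARBITRARY DATA LAYOUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor that needs compression is often spread over many processors, and the busiest processor then determines the cost of communication. We study this cost for Tucker and H-Tucker approximations with all ranks equal to $r$, and for an arbitrary partition of the $N$ entries among $P$ processors. To each partition we attach an integer $\kappa$, its *congestion*. It is the largest number of entries that one processor holds in a set of $r$ parallel fibers, or in a subarray shaped like a core or transfer tensor.

We give a mode-parallel algorithm based on fiber sampling. For every tensor, with probability $9/10$, it attains the error bound of the truncated (hierarchical) SVD up to a factor $1+\varepsilon$, and each processor moves at most $(\kappa+r^2)\,\mathrm{poly}(\log N,1/\varepsilon)$ words. No coherence assumption is needed. Conversely, every algorithm with a relative error guarantee makes some processor send $\kappa$ words in the worst case. Both bounds are for exact real arithmetic with shared randomness, and writing out the result counts as communication. Hence $\kappa$ is the optimal cost, up to the stated factor, on every layout with $\kappa\ge r^2$. For the order-$d$ Tucker format on the usual processor grid, $\kappa\ge r^d$ as long as the local blocks have side at least $r$. A hashed layout instead reduces the cost to $D/P$, up to the same factor, for all $P\le D/r^2$, where $D$ is the size of the output.

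## 1. Introduction

Low-rank formats are a standard tool for compressing a tensor $\mathcal X\in\mathbb R^{n_1\times\cdots\times n_d}$ with $N=n_1\cdots n_d$ entries. The Tucker format stores $d$ factor matrices of size $n_k\times r$ and a core with $r^d$ entries. The H-Tucker format [14, 17] replaces the core by a tree of $r\times r\times r$ transfer tensors. Truncated SVDs of the matricizations of $\mathcal X$ give approximations within a factor $\sqrt d$ and $\sqrt{2d-3}$, respectively, of the best possible [9, 14].

When $\mathcal X$ is distributed over $P$ processors, the customary measure of communication is the number of words moved along the critical path. Parallel Tucker algorithms, deterministic [3] or randomized [21], obtain the core by multiplying the whole tensor by a matrix along every mode. Al Daas, Ballard, Grigori, Kumar and Rouse [2, Corollary 4.4] determined the cost of this operation. For an $n\times n\times n$ tensor and $P<(n/r)^3$, a load-balanced algorithm that evaluates each term of the product on a single processor must move at least

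$$\frac{3nr}{P^{1/3}}+r^3-\frac{3nr+r^3}{P}\tag{1.1}$$

words. The term $r^3$ does not decrease as processors are added. However, (1.1) concerns one way of computing a core, and says nothing about the approximation problem itself.

Iannacito, Portaro, Palitta, Arlandini and Brandoni [18] recently proposed to treat all modes, or all nodes of the tree, at the same time, giving each only a few uniformly sampled fibers. Their Tucker error bound needs a sample size that grows with the coherence of the matricizations. Their core is still computed from the whole tensor, and their H-Tucker scheme has no error bound. Their work raises two questions. Can a method that moves only sampled fibers be made reliable for every tensor? Could a method of a different kind communicate much less?

We answer both questions in terms of the *layout*, that is, the assignment of entries to processors. In the Tucker case, call a *window* a set of $r$ parallel fibers or an $r\times\cdots\times r$ subtensor. Windows for other trees are defined in Section 2.2. The *congestion* $\kappa$ of a layout is the largest number of entries of one window held by one processor. We write $\tilde O$ to hide a polynomial in $\log N$ and $1/\varepsilon$ whose degree does not depend on $d$. In the real-number model of Section 2.3 we prove the following.

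- **Upper bound (Theorems 3.6 and 4.1).** For every dimension tree, layout and tensor, one mode-parallel algorithm attains the SVD error bound up to $1+\varepsilon$ at cost $\tilde O(\kappa+r^2)$, with probability $9/10$.
- **Lower bound (Theorem 5.1).** On every layout, every quasi-optimal algorithm has worst-case cost at least $\kappa$, even if it is designed for that layout. The bounds therefore match whenever $\kappa\ge r^2$.
- **Best layouts (Section 5.2).** Let $D$ be the size of the output. For $P\le D/r^2$, a hashed layout gives cost $\tilde O(D/P)$, which is optimal up to the hidden factor. Processor grids do not achieve this in the worst case.

The closest earlier results on distributed low-rank approximation count the total traffic through a coordinator. For a matrix with $n$ columns, Boutsidis, Woodruff and Zhong [6] obtain a leading term $O(Pnr)$. For partitions by rows, Ghadiri et al. [13] reduce it to about $(n+P)r$ words. The coordinator receives an entire factor in both, so the cost along the critical path does not decrease with $P$. The recent randomized H-Tucker algorithms [7, 19] address arithmetic cost and passes over the data.

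Many of our tools are known. We use the two-sided sketch of [6] and the leverage score sampling of [10, 11]. Tree decompositions were assembled from sampled entries in [4], from sampled least-squares projections in [16], and from independent oblique projections in [7]. Leverage sampling was combined with Richardson iteration for Tucker cores in [12]. Our contribution is the characterization by $\kappa$ and the forest sampling of Section 3.2 that attains it. This sampling overloads no processor, admits a distributed solver of nearly linear cost, and avoids a loss exponential in $d$. The paper is theoretical. We have not optimized the logarithmic factors and report no experiments.

Section 2 fixes the notation and the model and collects the probabilistic tools. Section 3 treats the Tucker decomposition and Section 4 the H-Tucker decomposition. Section 5 contains the lower bound and the comparison of layouts, and Section 6 concludes.

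## 2. Preliminaries

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_2$ is the spectral norm, and $\|\xi\|_{L^2}=(\mathbb E\|\xi\|^2)^{1/2}$. The orthogonal projector onto $\mathrm{Range}(F)$ is $\Pi_F$, and $e_r(A)=(\sum_{i>r}\sigma_i(A)^2)^{1/2}$.

Throughout, $d\ge2$, $n_k\ge\max\{r,2\}$, $P\le N$ and $0<\varepsilon\le1$. In particular $d\le\log_2N$, so powers of $d$ are absorbed by $\tilde O$. For a sufficiently large absolute constant $C_0$, set

$$\gamma=\frac1{400d},\qquad L=\lceil C_0d^4\varepsilon^{-2}\log N\rceil,\qquad s=Lr .$$

### 2.2. Tensor basics

For $t\subseteq[d]$, let $\mathcal I_t=\prod_{k\in t}[n_k]$. The matricization $X^{(t)}$ has rows indexed by $\mathcal I_t$ and columns indexed by $\mathcal I_{[d]\setminus t}$.

A *dimension tree* has root $[d]$ and leaves $\{1\},\dots,\{d\}$, and each internal node is the disjoint union of its two or more children. We count the root as an internal node. Let $m\le2d-2$ be the number of non-root nodes. The set $\mathcal M_r$ consists of the tensors with $\operatorname{rank}X^{(t)}\le r$ at all non-root nodes.

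A tensor in $\mathcal M_r$ is represented by a factor $\widehat U_t$ at each leaf and a transfer matrix $G_t$ at each internal node. These have at most $r$ columns, and one column at the root. If $t$ has children $c_1,\dots,c_a$, then

$$\widehat U_t=(\widehat U_{c_1}\otimes\cdots\otimes\widehat U_{c_a})\,G_t,\tag{2.1}$$

and $\widehat U_{[d]}$ is the vectorized tensor. The Tucker format corresponds to the tree whose only internal node is the root. The H-Tucker format corresponds to binary trees. The classical error bound for truncated SVDs is

$$E_r(\mathcal X):=\Big(\sum_{t\ne[d]}e_r(X^{(t)})^2\Big)^{1/2}\le\sqrt m\,\min_{\mathcal Y\in\mathcal M_r}\|\mathcal X-\mathcal Y\|,\tag{2.2}$$

where the inequality follows from the Eckart–Young theorem.

**Definition 2.1.** The *sides* of a node $t$ are its children and, unless $t$ is the root, its complement $[d]\setminus t$. Choose for each side $u$ a set $I_u\subseteq\mathcal I_u$ with $|I_u|\le r$. The multi-indices whose restriction to every side $u$ lies in $I_u$ form a *window* at $t$.

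The largest window at $t$ has $D_t$ elements, where $D_t=n_kr$ at the leaf $\{k\}$ and $D_t=r^{\Delta_t}$ at an internal node with $\Delta_t$ sides. Thus $D=\sum_tD_t$ is the number of parameters of the format.

### 2.3. The parallel model

A *layout* is a partition $\mathcal B_1,\dots,\mathcal B_P$ of $\mathcal I_{[d]}$. Processor $p$ initially holds the entries with indices in $\mathcal B_p$, and any processor can look up the owner of an index.

An algorithm proceeds in supersteps of local computation and point-to-point communication [25]. At the end, the processors write the factors and transfer matrices to external storage. The *cost* is the sum, over the supersteps, of the largest number of words that one processor sends, receives or writes.

A word is a real number. Local operations are semialgebraic, which includes arithmetic, square roots and the SVD. Control flow and addressing are decided by sign tests, and every run is finite. All processors can read a common source of random numbers, on which the algorithm depends measurably. When counting operations, we charge one for a random number or an owner look-up, and cubic cost for an SVD.

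**Definition 2.2.** The *congestion* of a layout is
$$\kappa=\max_{p}\ \max_{\mathcal W\text{ a window}}|\mathcal W\cap\mathcal B_p| .$$

Since there are fewer than $2d$ nodes, the pigeonhole principle gives

$$\kappa\ge\max_t\frac{D_t}P\ge\frac D{2dP}.\tag{2.3}$$

A *global sum* adds one array of $w$ words from each processor and returns the result to all of them. Along a binary tree it takes $O(\log P)$ supersteps and costs $O(w\log P)$.

### 2.4. Randomized tools

We use the matrix Chernoff inequality [24] in the following form. Let $H$ be a sum of independent positive semidefinite matrices of order $n$ and spectral norm at most $\beta$, with $\mu_-I\preceq\mathbb EH\preceq\mu_+I$. For $0<\theta<1$,

$$\Pr[\lambda_{\min}(H)\le(1-\theta)\mu_-]\le ne^{-\theta^2\mu_-/(2\beta)},\qquad
\Pr[\lambda_{\max}(H)\ge(1+\theta)\mu_+]\le ne^{-\theta^2\mu_+/(3\beta)}.\tag{2.4}$$

A *sparse sketch* $\Psi$ with $k$ rows is $\zeta^{-1/2}$ times a stack of $\zeta$ blocks of equal height. Each column of each block has a single nonzero entry $\pm1$. Signs and positions are uniform and independent. Expanding the square shows that $\Lambda=\Psi^T\Psi-I$ satisfies

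$$\mathbb E(x^T\Lambda y)^2\le\tfrac2k\|x\|^2\|y\|^2 .\tag{2.5}$$

Put $\eta=\varepsilon/100$. Nelson and Nguyen [23] proved that, for suitable $\zeta=(\eta^{-1}\log(r/\gamma))^{O(1)}$ and $k\ge r(\eta^{-1}\log(r/\gamma))^{O(1)}$, every fixed $Q$ with at most $r$ orthonormal columns satisfies

$$\|Q^T\Lambda Q\|_2\le\eta\quad\text{with probability at least }1-\gamma/4.\tag{2.6}$$

We fix such parameters with $k\ge8r/(\gamma\eta^2)$, so that $\zeta=\tilde O(1)$ and $k=\tilde O(r)$.

The next property is called projection-cost preservation [8]. We include a short proof along the lines of [22].

**Lemma 2.3.** *For a fixed matrix $A$, with probability at least $1-\gamma$, every orthogonal projector $\Pi$ of rank at most $r$ satisfies*
$$\big|\,\|\Psi A(I-\Pi)\|^2-\|A(I-\Pi)\|^2\big|\le5\eta\,\|A(I-\Pi)\|^2 .$$

*Proof.* Let $Q$ contain the leading $r$ left singular vectors of $A$, and put $B=A-QQ^TA$. By (2.5), (2.6) and Markov's inequality, with probability at least $1-\gamma$,
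$$\|Q^T\Lambda Q\|_2\le\eta,\quad\|Q^T\Lambda B\|\le\eta\|B\|,\quad|\operatorname{tr}B^T\Lambda B|\le\eta\|B\|^2,\quad\|B^T\Lambda B\|\le\eta\|B\|^2/\sqrt r .$$
With $M=Q^TA(I-\Pi)$, the difference to be bounded equals
$$\operatorname{tr}(M^TQ^T\Lambda QM)+2\operatorname{tr}\big(M^TQ^T\Lambda B(I-\Pi)\big)+\operatorname{tr}(B^T\Lambda B)-\operatorname{tr}(\Pi B^T\Lambda B).$$
Both $\|M\|$ and $\|B\|=e_r(A)$ are at most $\|A(I-\Pi)\|$, and $\|\Pi\|\le\sqrt r$. The claim follows. ∎

A random matrix $T$ is *$\rho$-close* to an orthogonal projector $\Pi$ *on an event* $\mathcal E$ if
$$\|\mathbf 1_{\mathcal E}(T-\Pi)x\|_{L^2}\le\rho\,\|(I-\Pi)x\|\quad\text{for every fixed }x .$$
This property is preserved when both matrices are tensored with an identity.

**Lemma 2.4.** *Let $T_i$ be $\rho$-close to $\Pi_i$ on $\mathcal E_i$ for $i\in[q]$, where the pairs $(T_i,\mathcal E_i)$ are independent and $q\rho\le1$. Put $\mathcal E=\bigcap_i\mathcal E_i$. For fixed $x$, put $\tau^2=\sum_i\|(I-\Pi_i)x\|^2$. Then*
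$$\|x-\Pi_1\cdots\Pi_qx\|\le\tau,\qquad\|\mathbf 1_{\mathcal E}(T_1\cdots T_q-\Pi_1\cdots\Pi_q)x\|_{L^2}\le6q\rho\tau .$$
*If the $\Pi_i$ commute, then $T_1\cdots T_q$ is $3q\rho$-close to $\Pi_1\cdots\Pi_q$ on $\mathcal E$.*

*Proof.* The first inequality is from [14]. It follows by induction from the orthogonal splitting $x-\Pi_1y=(I-\Pi_1)x+\Pi_1(x-y)$.

For the rest, replace $T_i$ by $\Pi_i$ outside $\mathcal E_i$. Then $\|T_iy\|_{L^2}\le(1+\rho)\|y\|$ for every fixed $y$. With $x_i=\Pi_{i+1}\cdots\Pi_qx$,
$$(T_1\cdots T_q-\Pi_1\cdots\Pi_q)x=\sum_iT_1\cdots T_{i-1}(T_i-\Pi_i)x_i .$$
By independence, the $i$th term has $L^2$ norm at most $e\rho\|(I-\Pi_i)x_i\|$. In general,
$$\|(I-\Pi_i)x_i\|\le\|(I-\Pi_i)x\|+\|x-x_i\|\le2\tau .$$
If the projectors commute, then $\|(I-\Pi_i)x_i\|\le\|(I-\Pi_i)x\|\le\|(I-\Pi_1\cdots\Pi_q)x\|$. ∎

## 3. The Tucker decomposition

The algorithm has two stages. The first chooses fibers and rows for all modes at once, using only global sums of $\tilde O(r^2)$ words. The second fetches entries of $\mathcal X$ and turns them into the factors and the core. We describe both stages at a general node of a dimension tree, since Section 4 uses them unchanged. In the Tucker case the non-root nodes are the modes, and the only internal node is the root.

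### 3.1. Selecting the fibers

Let $Q$ be an orthonormal basis of $\mathrm{Range}(F)$. The *leverage scores* of $F$ are $\ell_i=\|Q(i,:)\|^2$. For a nonzero $F$ with $r$ columns, call a distribution $\pi$ on its rows *admissible* if

$$\pi_i\ge\frac{\ell_i}{2r}\ \text{ for all }i,\qquad\pi_i=0\ \text{ whenever }\ell_i=0 .\tag{3.1}$$

The associated *sampling matrix* $S$ has $s$ independent rows of the form $(s\pi_i)^{-1/2}e_i^T$, with $i$ drawn from $\pi$. We need to sample from matrices $F$ that are never formed.

**Lemma 3.1.** *Let $A$ be a matricization of $\mathcal X$ or its transpose, and let $F=A\Omega M$ have $r$ columns. Suppose that all processors know $\Omega$ and $M$, and that $\Omega$ has $\tilde O(r)$ columns and $\tilde O(1)$ nonzeros per row. There is a routine $\mathrm{Sample}(F)$ with the following properties.*

1. *With probability at least $1-\gamma$ over its sketches, it either reports correctly that $F=0$, or determines an admissible $\pi$. In the latter case it draws $S$ using fresh randomness and delivers $S$ and $SF$ to all processors.*
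2. *It takes $\tilde O(1)$ supersteps and costs $\tilde O(r^2)$. Processor $p$ performs $\tilde O(|\mathcal B_p|+r^3)$ operations.*

*Proof.* We estimate the scores as in [10] and sample by bisection. Draw a sparse sketch $\Psi$ and obtain $\Psi A\Omega$ by a global sum. Assume (2.6) for $Q$. Then $\Psi F=0$ only if $F=0$. Otherwise, every processor computes $K$ such that $\Psi FK$ is an orthonormal basis of $\mathrm{Range}(\Psi F)$. The squared norm of row $i$ of $FK$ lies between $\ell_i/(1+\eta)$ and $\ell_i/(1-\eta)$.

Arrange the row indices in a binary tree of intervals of depth $h\le\lceil\log_2N\rceil$, and put $\theta=1/(20(h+1))$. Let $Y=FK\Theta_1$, and for each interval $J$ put
$$\omega(J)=\|\Theta_2(:,J)\,Y(J,:)\|^2 .$$
Here $\Theta_1$ has $q$ columns, $\Theta_2$ has $q$ rows, and their entries are independent $\mathcal N(0,1/q)$. Take $q=O(\theta^{-2}\log(N/\gamma))$. By Gaussian concentration and a union bound, the following hold with probability at least $1-\gamma/2$:

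- the squared row norms of $Y$ are within a factor $1\pm\theta$ of those of $FK$;
- every $\omega(J)$ is within a factor $1\pm\theta$ of $\|Y(J,:)\|^2$.

To draw an index, descend the tree, choosing each child with probability proportional to $\omega$. The probability $\pi_i$ is the product of the branching probabilities, so it is known exactly. Zero rows are never reached, and
$$\pi_i\ge\Big(\frac{1-\theta}{1+\theta}\Big)^{h+1}\frac{1-\eta}{1+\eta}\cdot\frac{\ell_i}r\ge\frac{\ell_i}{2r}.$$

Run the $s$ descents together. Each level needs at most $2s$ matrices $\Theta_2(:,J)Y(J,:)$ of order $q$. They are linear in $A$, so one global sum provides them. A last global sum provides the sampled rows of $A\Omega$, and hence $SF$. Once $MK\Theta_1$ has been computed, each entry of $A$ contributes to each of these sums through $\tilde O(1)$ operations. ∎

The following is the usual estimate for sampled least squares [11].

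**Lemma 3.2.** *Let $\pi$ be admissible for $F$. The event $\mathcal E=\{Q^TS^TSQ\succeq(1-\frac1{2d})I\}$ has probability at least $1-\gamma$. On $\mathcal E$, the matrix $F(SF)^\dagger S$ is $\sqrt{8/L}$-close to $\Pi_F$, and $\|F(SF)^\dagger\|_2^2\le(1-\frac1{2d})^{-1}$.*

*Proof.* The matrix $Q^TS^TSQ$ has mean $I$ and is a sum of independent terms of norm at most $2r/s=2/L$. By (2.4), $\mathcal E$ fails with probability at most $re^{-L/(16d^2)}\le\gamma$.

On $\mathcal E$, the matrix $SQ$ has full column rank, so $F(SF)^\dagger=Q(SQ)^\dagger$. This gives the norm bound. For $y=(I-\Pi_F)x$, it also gives
$$\big(F(SF)^\dagger S-\Pi_F\big)x=Q(Q^TS^TSQ)^{-1}Q^TS^TSy .$$
The inverse has norm at most $2$. The vector $Q^TS^TSy$ is an average of $s$ independent vectors with mean $Q^Ty=0$. Therefore
$$\mathbb E\|Q^TS^TSy\|^2\le\frac1s\sum_{i:\pi_i>0}\frac{\ell_iy_i^2}{\pi_i}\le\frac2L\|y\|^2 .\qquad∎$$

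The first stage applies the following routine at every non-root node.

> **Algorithm 1.** $\mathrm{Frame}(t)$, with $A=X^{(t)}$.
>
> 1. Draw sparse sketches $\Psi_1,\Psi_2$ and obtain $\Psi_1A\Psi_2^T$ by a global sum. Let $Z$ contain its leading $r$ left singular vectors, and define $V=A^T\Psi_1^TZ$.
> 2. Let $S'=\mathrm{Sample}(V)$, and let $J_t$ be the set of sampled indices. Define $F_t=AS'^T\big((S'V)^\dagger\big)^T$.
> 3. Let $S_t=\mathrm{Sample}(F_t)$. Compute an orthonormal basis $O_t\in\mathbb R^{s\times r_t}$ of $\mathrm{Range}(S_tF_t)$, where $r_t\le r$.
> 4. Define $U_t=F_t(S_tF_t)^\dagger O_t$. Collect the small factors in a matrix $C_t$, so that $U_t=A(:,J_t)\,C_t$.

The tall matrices $V$, $F_t$ and $U_t$ are not formed at this stage. All processors learn $J_t$, $C_t$, $S_t$ and $O_t$.

**Lemma 3.3.** *With probability at least $1-6\gamma$ over all choices that precede the draws of $S_t$, both calls to $\mathrm{Sample}$ succeed and*
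$$\|(I-\Pi_{F_t})X^{(t)}\|\le(1+\varepsilon/3)\,e_r(X^{(t)}).\tag{3.2}$$
*Here we set $F_t=0$ if $V=0$.*

*Proof.* Apply Lemma 2.3 to $A$ with $\Psi_1$, and to $(\Psi_1A)^T$ with $\Psi_2$. Put $\chi=(1+5\eta)/(1-5\eta)\le1+\varepsilon/9$. The rows of $ZZ^T\Psi_1A$ lie in $\mathrm{Range}(V)$, so
$$(1-5\eta)\|A(I-\Pi_V)\|^2\le\|\Psi_1A(I-\Pi_V)\|^2\le\|(I-ZZ^T)\Psi_1A\|^2\le\chi\,e_r(\Psi_1A)^2\le\chi(1+5\eta)e_r(A)^2 .$$
Thus $\|A(I-\Pi_V)\|\le\chi e_r(A)$. This settles the case $V=0$.

Otherwise $F_tV^T=A\,(V(S'V)^\dagger S')^T$. By Lemma 3.2 and Markov's inequality,
$$\|A-F_tV^T\|\le\big(1+\sqrt{8/(\gamma L)}\big)\|A(I-\Pi_V)\|\le(1+\varepsilon/9)^2e_r(A),$$
which implies (3.2). We used six events, each failing with probability at most $\gamma$. ∎

We call $t$ *regular* if the conclusion of Lemma 3.3 holds. If $\mathrm{Sample}$ ever reports a zero matrix, the algorithm returns the zero tensor. At a regular node, (3.2) then gives $\|\mathcal X\|\le(1+\varepsilon/3)E_r(\mathcal X)$, so this output is accurate enough. We exclude this case from now on.

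### 3.2. Computing the core tensor

Let $t$ be an internal node with children $c_1,\dots,c_a$. Abbreviate $S_{c_l},O_{c_l},U_{c_l},F_{c_l},r_{c_l}$ to $S_l,O_l,U_l,F_l,r_l$, and put
$$O=O_1\otimes\cdots\otimes O_a,\qquad\Pi_t=\Pi_{F_1}\otimes\cdots\otimes\Pi_{F_a}.$$
Given $x\in\mathbb R^{\mathcal I_t}$, we want the coefficients of $\Pi_tx$ in the basis $U_1\otimes\cdots\otimes U_a$. The natural estimate is
$$O^Ty,\qquad y=(S_1\otimes\cdots\otimes S_a)x .$$
It involves $s^a$ entries, which may fill $L^a$ windows. For the Tucker format this loss is exponential in $d$. We therefore sample again, from the entries of $y$.

Let $\lambda_l(\alpha)=\|O_l(\alpha,:)\|^2$ for $\alpha\in[s]$. These numbers are positive and sum to $r_l$. Build a forest with $L$ roots, in which every vertex at depth $l-1$ has exactly $r_l$ children, for $l\in[a]$. Give each vertex at depth $l\ge1$ an independent label in $[s]$ with distribution $\lambda_l/r_l$.

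The labels on the path to a vertex at depth $l$ form its *word* $w=(\alpha_1,\dots,\alpha_l)$. Put $\lambda(w)=\prod_{j\le l}\lambda_j(\alpha_j)$. Let $R_l$ be the matrix with one row $(L\lambda(w))^{-1/2}e_w^T$ for each vertex at depth $l$, and put $R=R_a$. By construction,

$$R_0^TR_0=1,\qquad\mathbb E[R_l^TR_l\mid\text{labels at depths}<l]=R_{l-1}^TR_{l-1}\otimes I_s .\tag{3.3}$$

We solve the least-squares problem $\min_g\|R(Og-y)\|$ iteratively. To make the number of iterations independent of how close $x$ is to $\mathrm{Range}(\Pi_t)$, we start from an interpolant. The strong rank-revealing QR factorization [15], with parameter $2$, finds in $\tilde O(r^3)$ operations a set $I_l\subseteq[s]$ of $r_l$ rows with
$$\|O_l(I_l,:)^{-1}\|_2\le\sqrt{1+4r_l(s-r_l)}\le2s .$$
Define

$$g_0=\Big(\bigotimes_lO_l(I_l,:)^{-1}\Big)\,y(I_1\times\cdots\times I_a),\qquad g_{i+1}=g_i+(RO)^T(Ry-ROg_i).\tag{3.4}$$

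We stop after $\nu=\lceil\log_2((2s)^d\sqrt L)\rceil=\tilde O(1)$ steps. The map $\Gamma_t:x\mapsto g_\nu$ is linear. Finally, set
$$T_t=(U_1\otimes\cdots\otimes U_a)\,\Gamma_t .$$

> **Algorithm 2.** Mode-parallel Tucker decomposition.
>
> 1. Run $\mathrm{Frame}(\{k\})$ for all modes $k$ simultaneously.
> 2. Simultaneously compute and write out the factors $U_{\{k\}}$ and the core $\Gamma_{[d]}\operatorname{vec}(\mathcal X)$.

### 3.3. Error bounds

**Lemma 3.4.** *Condition on all choices that precede the draws of $S_1,\dots,S_a$, and suppose that the children of $t$ are regular. Then $T_t$ is $17d/\sqrt L$-close to $\Pi_t$ on an event $\mathcal E_t$ of probability at least $1-(a+1)\gamma$. The pair $(T_t,\mathcal E_t)$ depends only on these draws and on the forest at $t$.*

*Proof.* We first fix $S_1,\dots,S_a$ and study the forest.

*The least-squares problem is well conditioned.* Let $H_l$ be the Gram matrix of $R_l(O_1\otimes\cdots\otimes O_l)$. Row $w$ of $O_1\otimes\cdots\otimes O_l$ has squared norm $\lambda(w)$. Hence, given the earlier labels, $H_l$ is a sum of independent rank-one matrices of norm $1/L$. By (3.3), its conditional mean is $H_{l-1}\otimes I$.

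Apply (2.4) successively for $l=1,\dots,a$, with $\theta=1/(4d)$ and $\mu_\pm=(1\pm\theta)^{l-1}$. Except with probability $2dNe^{-L/(64d^2)}\le\gamma$, the matrix $H=H_a$ satisfies

$$\|I-H\|_2\le\tfrac12 .\tag{3.5}$$

Let $\mathcal E_t$ be the intersection of this event with the events of Lemma 3.2 for $S_1,\dots,S_a$.

*The residual has little effect.* Put $z=(I-OO^T)y$ and $\xi_l=O^T(R_l^TR_l\otimes I)z$. By (3.3), the $\xi_l$ form a martingale with $\xi_0=O^Tz=0$.

Given the earlier labels, $\xi_l$ is a sum of independent vectors, one for each vertex at depth $l$. Let $z_w$ be the slice of $z$ whose first $l$ indices equal $w$. A vertex with word $w$ contributes a vector of squared norm at most
$$(L\lambda(w))^{-2}\lambda(w)\|z_w\|^2 .$$
These bounds sum to $\|(R_l\otimes I)z\|^2/L$, which has expectation $\|z\|^2/L$ by (3.3). Summing the variances of the increments gives

$$\mathbb E\|\xi_a\|^2\le\frac dL\|z\|^2 .\tag{3.6}$$

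*The iteration is accurate.* The fixed point of (3.4) is $g_*=O^Ty+H^{-1}\xi_a$. On $\mathcal E_t$, each step at least halves the distance to $g_*$. Interpolation is exact on $\mathrm{Range}(O)$, so $\|g_0-O^Ty\|\le(2s)^d\|z\|$. Therefore

$$\|g_\nu-O^Ty\|\le2\|g_*-O^Ty\|+2^{-\nu}\|g_0-O^Ty\|\le4\|\xi_a\|+\|z\|/\sqrt L .\tag{3.7}$$

*Averaging over the $S_l$.* Since $(\bigotimes_lS_l)\Pi_tx\in\mathrm{Range}(O)$, we have
$$\|z\|\le\Big\|\Big(\bigotimes_lS_l\Big)(I-\Pi_t)x\Big\| .$$
The $S_l$ are independent and $\mathbb ES_l^TS_l\preceq I$, so $\|z\|_{L^2}\le\|(I-\Pi_t)x\|$.

By Lemma 3.2, $\|\bigotimes_lU_l\|_2\le(1-\frac1{2d})^{-d/2}\le\sqrt2$ on $\mathcal E_t$. Together with (3.6) and (3.7), this yields
$$\Big\|\mathbf 1_{\mathcal E_t}\Big(\bigotimes_lU_l\Big)(g_\nu-O^Ty)\Big\|_{L^2}\le8\sqrt{d/L}\,\|(I-\Pi_t)x\| .$$
Finally,
$$\Big(\bigotimes_lU_l\Big)O^Ty=\Big(\bigotimes_lF_l(S_lF_l)^\dagger S_l\Big)x .$$
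By Lemma 3.2 and the commuting case of Lemma 2.4, the last matrix is $3d\sqrt{8/L}$-close to $\Pi_t$ on $\mathcal E_t$. Adding the two bounds proves the lemma. ∎

### 3.4. Communication cost

At the root we use the convention $U_{[d]}=\operatorname{vec}(\mathcal X)$, so that $J_{[d]}$ has one element and $C_{[d]}=1$.

**Lemma 3.5.** *After the first stage, the processors can compute and write out $U_t$ at a leaf, or $\Gamma_tU_t$ at an internal node, in $\tilde O(1)$ supersteps. With probability at least $1-\gamma$ the cost is $\tilde O(\kappa+r)$, and each processor performs $\tilde O(r\kappa+r^3)$ operations. At a leaf these bounds always hold.*

*Proof.* We bound separately the cost of processing the entries and the cost of fetching them.

*Processing.* We show that the computation is a sequence of $\tilde O(1)$ *sweeps*. A sweep acts on an array with at most $L^2D_t$ entries. It multiplies each fiber in one direction by a matrix that every processor can generate, and these fibers have length at most $s$.

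Forming the required rows of $U_t=X^{(t)}(:,J_t)C_t$ is one sweep. Computing $g_0$ takes $a$ sweeps.

To apply $RO$ to an $r_1\times\cdots\times r_a$ array, make $L$ copies of it, scaled by $L^{-1/2}$. Then sweep in the directions $l=1,\dots,a$. For a fiber in direction $l$, the copy number and the first $l-1$ indices identify a vertex at depth $l-1$. Multiply that fiber by the $r_l\times r_l$ matrix with rows $\lambda_l(\alpha)^{-1/2}O_l(\alpha,:)$, where $\alpha$ runs over the labels of the children of that vertex. The transposed steps, in reverse order, apply $(RO)^T$. The columns of $U_t$ are carried along as one more direction.

Before each sweep, distribute the relevant fibers evenly among the processors. Each then holds at most $L^2D_t/P+s$ words. Processing and output therefore cost $\tilde O(D_t/P+r)$, which is $\tilde O(\kappa+r)$ by (2.3). Each sweep takes $O(s)$ operations per word.

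*Fetching.* The processors that hold the initial arrays request the entries from their owners. It remains to count the requests received by a fixed processor $p$.

The set $J_t$ splits into at most $L$ sets of size at most $r$. Hence the entries needed at a leaf lie in at most $L$ windows, and so do the entries needed for $g_0$. Each is requested once, since the rows of $O_l(I_l,:)$ are distinct. This accounts for at most $L\kappa$ requests.

For the forest, let $i_l(\alpha)\in\mathcal I_{c_l}$ be the index selected by row $\alpha$ of $S_l$, and put
$$u_l(i)=\sum_{\alpha:\,i_l(\alpha)=i}\lambda_l(\alpha).$$
The rows of $O_l$ in this sum are all equal, and $O_l^TO_l=I$. Therefore

$$0\le u_l(i)\le1,\qquad\sum_iu_l(i)\le r .\tag{3.8}$$

For a word $w=(\alpha_1,\dots,\alpha_l)$ with $0\le l\le a$, define
$$f(w)=\sum_{j\in J_t}\ \sum_{b_{l+1},\dots,b_a}u_{l+1}(b_{l+1})\cdots u_a(b_a)\;\mathbf 1\big[(i_1(\alpha_1),\dots,i_l(\alpha_l),b_{l+1},\dots,b_a,j)\in\mathcal B_p\big].$$
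This expression is linear in each of $u_{l+1},\dots,u_a$. The vertices of the polytope (3.8) are the indicator vectors of sets with at most $r$ elements. At such vertices, the expression counts the points of $\mathcal B_p$ in a union of at most $L$ windows. Consequently $f(w)\le\varphi:=L\kappa$ for all $w$.

Let $N_l$ be the sum of $f$ over the words of all vertices at depth $l$. Then $N_0\le L\varphi$, and $N_a$ is the number of forest requests that $p$ receives. Given the earlier labels, $N_l$ is a sum of independent terms in $[0,\varphi]$ with total mean $N_{l-1}$. Apply the scalar case of (2.4) at each depth, with $\theta=1/(4d)$ and $\mu_+=(1+\theta)^{l-1}L\varphi$. It follows that

$$N_a\le2L\varphi\tag{3.9}$$

for all processors, except with probability $Pde^{-L/(48d^2)}\le\gamma$. ∎

**Theorem 3.6.** *For every layout and every tensor $\mathcal X$, with probability at least $9/10$, Algorithm 2 returns a Tucker tensor $\widehat{\mathcal X}\in\mathcal M_r$ with*
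$$\|\mathcal X-\widehat{\mathcal X}\|\le(1+\varepsilon)E_r(\mathcal X)\le(1+\varepsilon)\sqrt d\min_{\mathcal Y\in\mathcal M_r}\|\mathcal X-\mathcal Y\|,$$
*in $\tilde O(1)$ supersteps and at cost $\tilde O(\kappa+r^2)$. On the same event, processor $p$ performs $\tilde O(|\mathcal B_p|+r\kappa+r^3)$ operations.*

*Proof.* The events of Lemmas 3.3, 3.4 and 3.5 all hold, except with probability $(7d+2)\gamma\le1/25$. The resource bounds follow from Lemmas 3.1 and 3.5.

Let $t$ be the root and $x=\operatorname{vec}(\mathcal X)$. The output is $T_tx$. By Lemma 2.4 and (3.2),
$$\|(I-\Pi_t)x\|\le(1+\varepsilon/3)E_r(\mathcal X).$$
Since $17d/\sqrt L\le\varepsilon/15$, Lemma 3.4 and Markov's inequality give
$$\|(T_t-\Pi_t)x\|\le(\varepsilon/3)\|(I-\Pi_t)x\|,$$
except with a further probability of $1/25$. Finally, $(1+\varepsilon/3)^2\le1+\varepsilon$. ∎

The first stage sees $\mathcal X$ only through global sums. The samples and the output therefore do not depend on the layout, which only determines who must answer the requests.

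## 4. The H-Tucker decomposition

For a general tree we keep the structure of the root-to-leaves scheme of [14, 18]. Every node obtains its basis from the original tensor, so no node waits for another.

> **Algorithm 3.** Mode-parallel H-Tucker decomposition.
>
> 1. Run $\mathrm{Frame}(t)$ at all non-root nodes simultaneously, with independent randomness.
> 2. Simultaneously compute and write out $\widehat U_t=U_t$ at every leaf and $G_t=\Gamma_tU_t$ at every internal node, using independent forests.

**Theorem 4.1.** *For every dimension tree, every layout and every tensor $\mathcal X$, with probability at least $9/10$, Algorithm 3 returns $\widehat{\mathcal X}\in\mathcal M_r$ with*
$$\|\mathcal X-\widehat{\mathcal X}\|\le(1+\varepsilon)E_r(\mathcal X)\le(1+\varepsilon)\sqrt m\min_{\mathcal Y\in\mathcal M_r}\|\mathcal X-\mathcal Y\|,$$
*in $\tilde O(1)$ supersteps and at cost $\tilde O(\kappa+r^2)$. On the same event, processor $p$ performs $\tilde O(|\mathcal B_p|+r\kappa+r^3)$ operations.*

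*Proof.* The failure probabilities in Lemmas 3.3, 3.4 and 3.5 amount to $7\gamma$ for each non-root node and $2\gamma$ for each internal node. Their sum is at most $16d\gamma=1/25$. The resource bounds follow by summing Lemmas 3.1 and 3.5 over the nodes.

Define $\Phi_t=I$ at the leaves and $\Phi_t=(\Phi_{c_1}\otimes\cdots\otimes\Phi_{c_a})T_t$ at the internal nodes. By (2.1) and induction,
$$\widehat U_t=\Big(\bigotimes_l\Phi_{c_l}U_{c_l}\Big)\Gamma_tU_t=\Phi_tU_t .$$
List the internal nodes as $t_1,\dots,t_q$, with descendants before ancestors, so that $q<d$. Extend each $T_t$ and $\Pi_t$ by the identity on the remaining modes. With $x=\operatorname{vec}(\mathcal X)$, we obtain
$$\operatorname{vec}(\widehat{\mathcal X})=T_{t_1}\cdots T_{t_q}x .$$

Condition on all choices that precede the draws of the matrices $S_t$, and suppose that all non-root nodes are regular. Different internal nodes have different children, so the pairs $(T_t,\mathcal E_t)$ are independent. Every non-root node is a child exactly once. The first inequality of Lemma 2.4 and (3.2) therefore give
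$$\tau^2:=\sum_i\|(I-\Pi_{t_i})x\|^2\le\sum_{t\ne[d]}\|(I-\Pi_{F_t})X^{(t)}\|^2\le(1+\varepsilon/3)^2E_r(\mathcal X)^2 .$$

Now apply Lemma 2.4 with $\rho=17d/\sqrt L$. The vector $\Pi_{t_1}\cdots\Pi_{t_q}x$ is within $\tau$ of $x$. On $\bigcap_t\mathcal E_t$, its distance to $\operatorname{vec}(\widehat{\mathcal X})$ has $L^2$ norm at most
$$102d^2\tau/\sqrt L\le\varepsilon\tau/15 .$$
By Markov's inequality, this distance exceeds $\varepsilon\tau/3$ with probability at most $1/25$. Otherwise the error is at most $(1+\varepsilon/3)\tau\le(1+\varepsilon)E_r(\mathcal X)$. ∎

**Remark 4.2.** A binary tree has $m=2d-2$. If $d\ge3$, delete one internal child of the root and attach its children to the root. The two children of the root impose the same rank condition, so $\mathcal M_r$ is unchanged. The windows at the new root are those of the deleted node, and every window at the old root lies in one of them, so $\kappa$ is unchanged too. Theorem 4.1 then gives the factor $(1+\varepsilon)\sqrt{2d-3}$.

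## 5. Optimality and the choice of layout

### 5.1. Lower bound

We use a dimension count, in the spirit of Abelson [1].

**Theorem 5.1.** *Fix a dimension tree, a layout, and any algorithm in the model of Section 2.3. There is a tensor $\mathcal X\in\mathcal M_r$ on which, with probability one, the algorithm either fails to return $\mathcal X$ or has cost at least $\kappa$.*

*Proof.* Choose a window $\mathcal W$ at a node $t$ and a processor $p$ such that $\mathcal K=\mathcal W\cap\mathcal B_p$ has $\kappa$ elements. Identify $\mathbb R^{\mathcal K}$ with the tensors that vanish outside $\mathcal K$.

For every non-root node $v$, either $v$ or its complement is contained in a side of $t$. The matricization at $v$ of a tensor in $\mathbb R^{\mathcal K}$ therefore has at most $r$ nonzero rows or at most $r$ nonzero columns. Hence $\mathbb R^{\mathcal K}\subseteq\mathcal M_r$.

Fix the random source. There are countably many execution paths, that is, finite sequences of outcomes of the sign tests. Consider a path on which $p$ sends or writes $w<\kappa$ words. On inputs from $\mathbb R^{\mathcal K}$, all other processors start with zeros. Along this path, the output tensor is thus a semialgebraic function of those $w$ words.

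A semialgebraic map does not increase dimension [5, Section 2.8]. The inputs that are returned exactly along this path therefore lie in a semialgebraic subset of $\mathbb R^{\mathcal K}$ of dimension less than $\kappa$, which is a null set.

Taking the union over paths, the inputs returned exactly at cost below $\kappa$ form a null set, for every value of the random source. By Fubini's theorem, almost every $\mathcal X\in\mathbb R^{\mathcal K}$ has the stated property. ∎

An approximation that is within any finite factor of the best one must reproduce a tensor of $\mathcal M_r$ exactly. Combining this with Theorem 4.1 and (2.3) gives our main conclusion.

**Corollary 5.2.** *On every layout, the optimal worst-case cost of computing a $(1+\varepsilon)\sqrt m$-quasi-optimal approximation with probability $9/10$ lies between $\kappa$ and $\tilde O(\kappa+r^2)$. It equals $\kappa$, up to a factor $\tilde O(1)$, whenever $\kappa\ge r^2$. The same holds on all layouts when $P\le D/r^2$.*

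The lower bound does not depend much on the convention that the result is written out. If each processor may instead keep $M$ words of the output, the same proof gives $\kappa-M$. An evenly distributed output corresponds to $M=\lceil D/P\rceil$.

### 5.2. Grids and hashed layouts

Choosing a layout now becomes a combinatorial problem. We begin with the layouts in common use. Let $\Delta=\max_t\Delta_t$. This is $d$ for the Tucker format, and $3$ for the H-Tucker format with $d\ge3$.

**Proposition 5.3.** *Let $n_1=\cdots=n_d=n$.*

1. *Suppose that each $\mathcal B_p$ is a product of $d$ sets of size $nP^{-1/d}\ge r$, as in a block or cyclic distribution on a cubical grid. Then*
$$\kappa=\max\{nrP^{-1/d},\,r^\Delta\}\ge r^2 .$$
2. *For the Tucker format, every layout in which all $\mathcal B_p$ are Cartesian products has*
$$\kappa\ge r^d\,P^{-\log r/\log n}.$$

*Proof.* In the first case, a block meets $r$ parallel fibers in at most $nrP^{-1/d}$ entries, and this value is attained. A block also contains a largest window of every internal node.

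In the second case, some block has sides $b_k$ with $\prod_kb_k\ge n^d/P$. It meets a root window in $\prod_k\min\{r,b_k\}$ entries. For $1\le b\le n$ we have $\min\{r,b\}\ge b^{\log r/\log n}$, which gives the bound. ∎

Terms of the size of both leading terms in (1.1) are thus unavoidable on a cubical grid, for any algorithm. They can be avoided by changing the layout. We use polynomial hashing, a classical way to spread requests over memory modules [20]. Number the entries by $0,\dots,N-1$ and choose a prime $q\in[N,2N]$. Let $h$ be a uniformly random polynomial over $\mathbb F_q$ of degree less than
$$b=\lceil\log_2(300\,dPN^r)\rceil=O(r\log N).$$
The *hashed layout* gives entry $i$ to processor $1+(h(i)\bmod P)$.

**Theorem 5.4.** *For every dimension tree, with probability at least $99/100$, the hashed layout satisfies*
$$\kappa\le4D/P+b,\qquad\max_p|\mathcal B_p|\le4N/P+b .$$
*On any such layout, the cost in Theorem 4.1 is $\tilde O(D/P+r^2)$ for every tensor. For $P\le D/r^2$ this is $\tilde O(D/P)$, whereas no layout allows a worst-case cost below $D/(2dP)$.*

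*Proof.* The owners are $b$-wise independent, and each equals a given $p$ with probability at most $2/P$. Let $Y$ be the number of entries that $p$ receives from a fixed set of size $M$. Then
$$\mathbb E\binom Yb\le\frac{(2M/P)^b}{b!}.$$
If $Y\ge4M/P+b$, then $\binom Yb\ge(4M/P)^b/b!$. This event therefore has probability at most $2^{-b}$.

Each node has at most $N^r$ maximal windows, each of size at most $D$. A union bound over these windows, the full index set and the $P$ processors proves the first claim. The others follow from Theorem 4.1, Theorem 5.1 and (2.3). ∎

For example, take the Tucker format with $d=3$, $n=r^2$ and $P=r$. The bound (1.1) is then of order $r^3$, while Theorem 5.4 gives $\tilde O(r^2)$. There is no conflict, because our algorithm never evaluates the product to which (1.1) applies. The gain concerns data stored in the hashed layout from the start. The cost of redistributing data that arrive on a grid is not included.

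The hard tensors in Theorem 5.1 are chosen after the layout. If the tensor is fixed first, a random grid already removes the term $r^d$ from the Tucker cost, and each processor still holds a dense subtensor.

**Proposition 5.5.** *Consider the Tucker format with $n_1=\cdots=n_d=n$ and $P=g^d$, where $g\le r/(C_0d^2\log N)$. Fix $\mathcal X$. Assign each index of each mode independently and uniformly to one of $g$ classes, and give each product of classes to one processor. With probability at least $4/5$, Algorithm 2 attains the error bound of Theorem 3.6 at cost*
$$\tilde O\big(r^d/P+nrP^{-1/d}+r^2\big).$$

*Proof.* Condition on the first stage, which is independent of the layout. The vectors $u_l$ and the indicator vectors of the sets $i_l(I_l)$ satisfy (3.8). By the scalar case of (2.4), with probability at least $99/100$, each of these $2d$ vectors has mass at most $(1+1/d)r/g$ on every class, and every class has at most $2n/g$ elements.

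Since $r/g\ge1$, we may then take $\varphi=e\,r^d/P$ in the proof of Lemma 3.5. By (3.9), each processor receives $\tilde O(r^d/P)$ forest requests. It also receives at most $e\,r^d/P$ requests for $g_0$, and at most $2sn/g$ requests for each factor. The first stage and the processing cost $\tilde O(r^2+D/P)$, with $D=r^d+dnr$. ∎

## 6. Conclusions

For equal ranks and exact arithmetic, the worst-case communication needed for a quasi-optimal Tucker or H-Tucker approximation is determined by the congestion of the layout, up to polylogarithmic factors and an additive term $r^2$. A mode-parallel algorithm based on fiber sampling attains this cost with no assumption on the tensor. On layouts with $\kappa\ge r^2$, the strategy of moving only sampled fibers, advocated in [18], is therefore essentially the best possible, provided that the fibers are chosen from small sketches and the core is sampled too.

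Several questions remain open. We do not know whether the term $r^2$ is necessary when $\kappa\ll r^2$. It arises because all processors learn the small matrices of the first stage. Our lower bound uses equal ranks, and unequal ranks would require a different notion of window. Finally, a rounding error analysis and smaller oversampling factors are needed before the method can be compared with existing codes.

## References

[1] H. Abelson, *Lower bounds on information transfer in distributed computations*, J. ACM, 27 (1980).

[2] H. Al Daas, G. Ballard, L. Grigori, S. Kumar, and K. Rouse, *Communication lower bounds and optimal algorithms for multiple tensor-times-matrix computation*, SIAM J. Matrix Anal. Appl., 45 (2024); arXiv:2207.10437.

[3] W. Austin, G. Ballard, and T. G. Kolda, *Parallel tensor compression for large-scale scientific data*, IPDPS, 2016.

[4] J. Ballani, L. Grasedyck, and M. Kluge, *Black box approximation of tensors in hierarchical Tucker format*, Linear Algebra Appl., 438 (2013).

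[5] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[6] C. Boutsidis, D. P. Woodruff, and P. Zhong, *Optimal principal component analysis in distributed and streaming models*, STOC, 2016.

[7] A. Bucci and G. Verzella, *Randomized algorithms for streaming low-rank approximation in tree tensor network format*, arXiv:2412.06111.

[8] M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu, *Dimensionality reduction for k-means clustering and low rank approximation*, STOC, 2015.

[9] L. De Lathauwer, B. De Moor, and J. Vandewalle, *A multilinear singular value decomposition*, SIAM J. Matrix Anal. Appl., 21 (2000).

[10] P. Drineas, M. Magdon-Ismail, M. W. Mahoney, and D. P. Woodruff, *Fast approximation of matrix coherence and statistical leverage*, J. Mach. Learn. Res., 13 (2012).

[11] P. Drineas, M. W. Mahoney, and S. Muthukrishnan, *Relative-error CUR matrix decompositions*, SIAM J. Matrix Anal. Appl., 30 (2008).

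[12] M. Fahrbach, G. Fu, and M. Ghadiri, *Subquadratic Kronecker regression with applications to tensor decomposition*, NeurIPS, 2022.

[13] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, *Improving the bit complexity of communication for distributed convex optimization*, STOC, 2024; arXiv:2403.19146.

[14] L. Grasedyck, *Hierarchical singular value decomposition of tensors*, SIAM J. Matrix Anal. Appl., 31 (2010).

[15] M. Gu and S. C. Eisenstat, *Efficient algorithms for computing a strong rank-revealing QR factorization*, SIAM J. Sci. Comput., 17 (1996).

[16] C. Haberstich, A. Nouy, and G. Perrin, *Active learning of tree tensor networks using optimal least-squares*, arXiv:2104.13436.

[17] W. Hackbusch and S. Kühn, *A new scheme for the tensor representation*, J. Fourier Anal. Appl., 15 (2009).

[18] M. Iannacito, S. Portaro, D. Palitta, C. Arlandini, and D. Brandoni, *A practical mode-parallel implementation of the (H-)Tucker decomposition via randomization*, arXiv:2603.21379.

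[19] B. Leys, K. Meerbergen, N. Vannieuwenhoven, and M. Vivet, *An efficient randomized hierarchical Tucker decomposition*, arXiv:2610.41554.

[20] K. Mehlhorn and U. Vishkin, *Randomized and deterministic simulations of PRAMs by parallel machines with restricted granularity of parallel memories*, Acta Inform., 21 (1984).

[21] R. Minster, Z. Li, and G. Ballard, *Parallel randomized Tucker decomposition algorithms*, SIAM J. Sci. Comput., 46 (2024).

[22] C. Musco and C. Musco, *Projection-cost-preserving sketches: proof strategies and constructions*, arXiv:2004.08434.

[23] J. Nelson and H. L. Nguyen, *OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings*, FOCS, 2013.

[24] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).

[25] L. G. Valiant, *A bridging model for parallel computation*, Comm. ACM, 33 (1990).
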